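# Damped Tit-for-Tat Dynamics and the Hardness of Predicting Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tit-for-tat in markets where each player makes one good with a linear production function and repays its suppliers in proportion to their contributions. Brânzei showed that a player's growth rate is determined by its best cycle of length at most two, and conjectured the same formula when the updates are damped.

We prove two limits on any characterization of the damped dynamic. First, for five players with any common update speed in $(0,1)$, no formula built from arithmetic, exponentials, inequalities and real quantifiers decides whether a given player's fortune grows, even if the formula may use the initial configuration. Second, when the individual speeds are part of the input and all numbers are written in binary, it is PSPACE-hard to tell whether a given fortune grows exponentially or vanishes exponentially. This holds for a fixed number of players.

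## 1 Introduction

Tit-for-tat lets agents cooperate without prices: each one helps those who have helped it. In a production market, this means that a player divides its output among its suppliers according to how much each contributed to that output. The goods received become the next round's inputs, so fortunes can compound or dwindle.

Brânzei [2] solved this dynamic for linear production. If player $i$ makes $v_{i,j}$ units of its good from one unit of good $j$, its fortune grows at rate $\max_j\sqrt{v_{i,j}v_{j,i}}$. She also introduced a damped version, in which players move only part of the way towards the tit-for-tat response. For that version she proved the corresponding lower bound for the sum of two consecutive fortunes, and conjectured that the rate is unchanged.

In this paper we ask whether the damped dynamic has any comparable characterization. One could allow a formula involving longer cycles, eigenvalues, convex programs or the initial configuration. We rule out a class containing the usual formulas of these kinds, for five players and any positive amount of damping. One could also settle for an efficient algorithm. When the players may have different speeds, we rule this out unless $\mathrm P=\mathrm{PSPACE}$.

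Both results come from one feature of damping: a player distributes part of its current output in proportions determined by earlier inputs. When fortunes oscillate, this allows a player to amplify a signal and to divide one quantity by another. We can control these operations only for a limited time, while growth concerns the infinite future. We therefore build a three-player *recorder*, which converts one large delivery into a permanent change of growth rate.

**Roadmap to the paper.** Section 2 gives the model and the results, and Section 3 reviews related work. Section 4 constructs the recorder. Section 5 treats a common speed and Section 6 treats different speeds. Section 7 lists open questions. The appendix proves a lemma used in Section 6.

## 2 Model and Results

The players are $[n]=\{1,\dots,n\}$, and $\mathbf v=(v_{i,j})$ is a nonnegative matrix of production coefficients. At time $t$, player $i$ holds $x_i(t)$ units of its good and gives a fraction $y_{i,j}(t)$ to player $j$, where $\sum_j y_{i,j}(t)=1$. Each player has a *speed* $\epsilon_i\in(0,1]$.

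**Definition 1 (Damped tit-for-tat [2]).** The *contribution* of $j$ to $i$ in round $t$ is $v_{i,j}y_{j,i}(t)x_j(t)$. Round $t=0,1,2,\dots$ consists of two steps.

- **Exchange and production.**
$$x_i(t+1)=\sum_j v_{i,j}\,y_{j,i}(t)\,x_j(t).$$
- **Strategy update.**
$$y_{i,j}(t+1)=(1-\epsilon_i)\,y_{i,j}(t)+\epsilon_i\,\frac{v_{i,j}\,y_{j,i}(t)\,x_j(t)}{x_i(t+1)}.$$

The undamped dynamic has all speeds equal to $1$.

**Initial conditions.** As in [2], all instances are non-degenerate. This means that $x_i(0)>0$, that $y_{i,j}(0)>0$ exactly when $v_{i,j}>0$, and that every $i$ has some $j$ with $v_{i,j}v_{j,i}>0$. In our constructions $v_{i,j}>0$ if and only if $v_{j,i}>0$, and we then call $i$ and $j$ *neighbors*. All fortunes, and all fractions between neighbors, stay positive.

**Notation.** The *fortune* $x_i(t)$ *grows* if it tends to infinity and *vanishes* if it tends to zero. Its *growth rate* is $\limsup_t x_i(t)^{1/t}$.

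A set or function is *definable* if it is described by a first-order formula over the reals using real constants, $+$, $\times$, $<$ and $\exp$. This covers logarithms, roots, maxima, eigenvalues, and the values of finite-dimensional optimization problems with definable data. In particular, the undamped growth rate is definable.

**Theorem 1 (Common speed).** *Fix $\epsilon\in(0,1)$ and $n\ge5$, and give every player speed $\epsilon$. The set of instances $(\mathbf v,\mathbf x(0),\mathbf y(0))$ in which the fortune of player $1$ grows is not definable. The growth rate of player $1$ is not a definable function of the instance.*

Thus the growth rate has a closed form at $\epsilon=1$ and at no smaller common speed. Our second result concerns algorithms.

**Theorem 2 (Different speeds).** *There are absolute constants $n$ and $\gamma\in(0,1)$ for which the following problem is PSPACE-hard. The input is an instance with $n$ players whose coefficients, initial configuration and speeds $\epsilon_i\in(0,1)$ are rationals written in binary. The task is to distinguish*
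$$x_1(t)\in\Omega\big((1+\gamma)^t\big)\qquad\text{from}\qquad x_1(t)\in O\big((1-\gamma)^t\big).$$
*The constants in $\Omega$ and $O$ may depend on the instance.*

In particular, it is PSPACE-hard to approximate the growth rate within a factor $1+\gamma$. The reduction uses some speeds exponentially close to $0$ and others exponentially close to $1$. We have not tried to minimize $n$.

In both constructions $v_{1,j}v_{j,1}<1$ for all $j$, so the growing instances also contradict the conjecture of [2].

## 3 Related Work

The market is a variant of von Neumann's expanding economy [10]. Wu and Zhang [12] proved that tit-for-tat converges to equilibrium in exchange markets where each good has a common value. Brânzei, Devanur and Rabani [3] showed that it can cycle with period two for general values. With money, proportional response achieves growth in production markets whenever growth is feasible [4].

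The closest work is [2]. Writing $\mu_i=\max_j\sqrt{v_{i,j}v_{j,i}}$, it proves $x_i(t)\in\Theta(\mu_i^t)$ without damping and $x_i(t)+x_i(t+1)\in\Omega(\mu_i^t)$ with damping. We know of no earlier hardness or non-definability result for this model.

Other dynamics are known to be hard to predict. Papadimitriou and Vishnoi [9] proved PSPACE-completeness results for approximate limit cycles. Chatziafratis, Roughgarden and Wang [5] encoded polynomial-space computation in online gradient descent. For replicator dynamics, Andrade, Frongillo and Piliouras [1] proved Turing completeness, and Hirota [7] studies noncomputable basin probabilities.

We use two outside results. One is the simulation of Turing machines by counter machines [6, 8]. The other is the o-minimality of the real exponential field, due to Wilkie [11]: *every definable subset of $\mathbb R$ is a finite union of points and intervals.* Refuting definability by infinite alternation, and magnifying a small difference by repeated squaring, are standard devices.

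## 4 Recording a Pulse

Multiplying $\mathbf v$ by $\kappa>0$ multiplies each $x_i(t)$ by $\kappa^t$ and leaves the fractions unchanged (see also [2]). We work with coefficients at most $1$ and rescale at the end. The first lemma bounds the late influence of a set of players, whatever their fractions become.

**Lemma 1.** *Suppose all coefficients are at most $1$ and the initial fortunes sum to $W$. Let $P$ be a set of players with $v_{i,j}\le\lambda<1$ for $i,j\in P$, and $v_{i,j}\le\beta\le1/2$ for $i\in P$, $j\notin P$. Then the total fortune never exceeds $W$, and the contributions entering $P$ from outside sum, over all rounds, to at most $2\beta W$. Moreover, for every $H\in\mathbb N$,*
$$\sum_{t\ge H}\sum_{i\in P}x_i(t)\le\frac{(\lambda^H+2\beta)W}{1-\lambda}.$$

*Proof.* Let $U(t)$ be the amount sent into $P$ from outside in round $t$. The total fortune falls by at least $U(t)/2$ in that round, so $\sum_tU(t)\le2W$. The total fortune $x_P$ of $P$ satisfies $x_P(t+1)\le\lambda x_P(t)+\beta U(t)$. Unroll this inequality and sum over $t\ge H$. ∎

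**The recorder.** Fix $\epsilon\in(0,1)$ and $D\ge1$, put $\delta=1-\epsilon$, and let $G$ be large. Players $1,2,3$ have speed $\epsilon$, and the nonzero coefficients among them are
$$v_{2,3}=v_{3,2}=v_{1,2}=1,\qquad v_{2,1}=G^{-2},\qquad v_{1,1}=\delta/2 .$$
Player $2$ has exactly one further neighbor, the *sender*. Players $1$ and $3$ have none. Initially $x_1=x_2=x_3=1$, $y_{1,1}=1/2$ and $y_{2,1}=1/3$, and player $2$ gives the sender a fraction in $(0,1/3]$.

The *signal* $I(t)$ is the sender's contribution to player $2$ in round $t$. It is *clean before time* $T\le\infty$, with *pulse set* $E$, if $E$ consists of at most $D$ even rounds less than $T$ and
$$G/D\le I(t)\le DG\quad(t\in E),\qquad\sum_{t<T,\ t\notin E}I(t)\le 1/G .$$
For $T=\infty$ we just say *clean*. Nothing else is assumed about the rest of the market.

Write $q=y_{2,1}$, $r=y_{1,1}$ and $u=1-y_{2,3}$. Let $J(t)=G^{-2}(1-r(t))x_1(t)$ be the contribution of player $1$ to player $2$. Then $x_2(1)=1+I(0)+J(0)$, and

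$$x_2(t+2)=(1-u(t))\,x_2(t)+I(t+1)+J(t+1),\tag{1}$$
$$u(t+1)=\delta u(t)+\epsilon\,\frac{I(t)+J(t)}{x_2(t+1)},\tag{2}$$
$$q(t+1)=\delta q(t)+\epsilon\,\frac{J(t)}{x_2(t+1)},\tag{3}$$
$$x_1(t+1)=\tfrac{\delta}{2}\,r(t)x_1(t)+q(t)x_2(t).\tag{4}$$

In this section, implicit constants and the meaning of "large $G$" depend only on $\epsilon$ and $D$, unless stated otherwise. The next lemma shows that a pulse leaves a permanent oscillation in $x_2$.

**Lemma 2.** *There is $c=c(\epsilon,D)>0$ such that the following holds for large $G$. Suppose the signal is clean before $T$, and let $M=\sup_{t\le T}x_2(t)$. Then $M=O(G)$, and for all finite $t\le T$:*

- *(a) $x_2(t)\ge c$, and $x_2(t)\le2$ if $t$ is even or $E=\emptyset$;*
- *(b) $x_2(t)\ge cG/D$ if $t$ is odd and exceeds some element of $E$;*
- *(c) $x_1(t)\le 3Mq(t)/\delta$, and $\delta q(t)\le q(t+1)\le q(t)$ if $t<T$.*

*Proof.* The total fortune of the three players increases by at most $I(t)$ in round $t$, so $1\le M=O(G)$. By (3) and (4),
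$$\frac{x_1(t+1)}{q(t+1)}\le\frac12\cdot\frac{x_1(t)}{q(t)}+\frac M\delta .$$
Since $x_1(0)/q(0)=3$, this proves the first part of (c). Hence $J(t)=O(q(t)/G)$.

We prove $x_2(t)\ge G^{-1/2}$ by induction. Suppose this holds up to some time $t<T$. For $s<t$, equation (3) gives
$$q(s+1)\le\big(\delta+O(G^{-1/2})\big)q(s)\le\tfrac{1+\delta}{2}\,q(s),\tag{5}$$
so $\sum_{s\le t}J(s)=O(1/G)$.

The ratios $(I(s)+J(s))/x_2(s+1)$ for $s<t$ are at most $1$. Those with $s\notin E$ sum to $O(G^{-1/2})\le1/2$. Summing (2) therefore gives $\sum_{s\le t}u(s)\le1/\epsilon+D+1$.

Equation (2) also gives $1-u(s+1)\ge\min\{1-u(s),1/2\}$ for $s\notin E$, and $1-u(s+1)\ge\delta(1-u(s))$ for $s\in E$. So $1-u(s)\ge\delta^D/3$ for all $s\le t$. Using $\ln(1-u)\ge-u/(1-u)$, we obtain
$$\prod_{s\le t}(1-u(s))\ge c:=\exp\big(-3\delta^{-D}(1/\epsilon+D+1)\big).\tag{6}$$
As $x_2(0),x_2(1)\ge1$, equation (1) yields $x_2(t+1)\ge c\ge G^{-1/2}$. This completes the induction. It also proves the lower bound in (a) and, by (3) and (5), the rest of (c).

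Pulses enter $x_2$ only at odd times. Along a parity that receives no pulse, (1) gives $x_2(t)\le1+O(1/G)\le2$. Finally, (b) follows from (1) and (6), since $x_2(s+1)\ge G/D$ for $s\in E$. ∎

Player $1$ profits from this oscillation. It keeps part of each large delivery for one round and returns it when player $2$ receives little else, which earns it a larger fraction.

**Proposition 1.** *For large $G$ there are $0<\rho_0<\rho_1$, depending only on $\epsilon,D,G$, such that for every clean signal:*

- *if $E=\emptyset$, then $x_1(t)\in O(\rho_0^t)$;*
- *if $E\ne\emptyset$, then $x_1(t)\in\Omega(\rho_1^t)$, with a constant that may depend on the instance.*

*Proof.* **Case $E=\emptyset$.** Lemma 2 gives $M\le2$ and $x_1(t)=O(q(t))$. By (3), $q(t+1)\le\rho_0q(t)$, where $\rho_0=\delta+C_1G^{-2}$ and $C_1>0$ depends only on $\epsilon,D$.

**Case $E\ne\emptyset$.** Let $t$ be odd and later than a pulse. By Lemma 2 and (4), both $q(t)x_2(t)$ and $x_1(t+1)$ are $\Theta(Gq(t))$. Hence
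$$1-r(t+2)\ge\delta\,(1-r(t+1))\ge\delta\epsilon\,\frac{q(t)x_2(t)}{x_1(t+1)}=\Omega(1).\tag{7}$$

In round $t+1$, player $1$ contributes $\Omega(G\,r(t+1)q(t))$ to itself, while player $2$ contributes at most $2q(t)$ to it. So, for large $G$,
$$r(t+3)\ge\delta r(t+2)\ge\delta\epsilon\min\{1/2,\ \Omega(G\,r(t+1))\}\ge\min\{\delta\epsilon/2,\ 2r(t+1)\}.$$
Since $r$ is positive, $r(t+1)\ge\delta\epsilon/2$ for all sufficiently late odd $t$.

For these $t$, equation (4) gives $x_1(t+2)=\Omega(Gq(t))$. With (7), this implies $J(t+2)=\Omega(q(t+2)/G)$. Since $x_2(t+3)\le2$, equation (3) gives
$$q(t+4)\ge\delta q(t+3)\ge\delta\,(\delta+c_1/G)\,q(t+2),$$
where $c_1>0$ depends only on $\epsilon,D$.

Put $\rho_1=\sqrt{\delta(\delta+c_1/G)}$. Then $q(t)\in\Omega(\rho_1^t)$ along both parities, and $x_1(t+1)\ge cq(t)$. Finally, $\rho_1-\delta=\Omega(1/G)$ and $\rho_0-\delta=O(G^{-2})$, so $\rho_1>\rho_0$ for large $G$. ∎

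Once $G$ is fixed, choose a rational $\kappa$ and a number $\gamma\in(0,1)$ with
$$\kappa\rho_0\le1-\gamma,\qquad\kappa\rho_1\ge1+\gamma.\tag{8}$$
Suppose a market has a clean signal, and multiply all its coefficients by $\kappa$. In the rescaled market, the fortune of player $1$ grows exponentially if $E\ne\emptyset$ and vanishes exponentially otherwise. Since $\kappa<1/\delta$, every product $v_{1,j}v_{j,1}$ remains below $1$ for large $G$.

## 5 Markets with a Common Speed

Fix $\epsilon\in(0,1)$, let $D=4/(\delta\epsilon)$, and fix $G$ large enough for Section 4. Implicit constants in this section depend only on $\epsilon$.

We add the sender $4$ and its partner $5$, both with speed $\epsilon$. For a large parameter $\tau$, put $K=e^{\tau^2}$ and $\beta=K^{-2\tau}$, and set
$$v_{4,5}=v_{5,4}=1/K,\qquad v_{2,4}=1,\qquad v_{4,2}=\beta,$$
$$x_4(0)=GK^{\tau},\quad x_5(0)=K^{-\tau-5},\quad y_{4,2}(0)=K^{-2\tau+1/2},\quad y_{2,4}(0)=K^{-\tau-3/2}.$$
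All other new coefficients are zero, and the remaining fractions are determined by the row sums.

The sender gives away too small a fraction before round $\tau$, and has too small a fortune afterwards. It can deliver a pulse in round $\tau$ only if that round is even.

**Lemma 3.** *For every large integer $\tau$ the signal is clean, with $E=\{\tau\}$ if $\tau$ is even and $E=\emptyset$ if $\tau$ is odd.*

*Proof.* Let $p=y_{4,2}$ and $Q=y_{2,4}\,x_2$, so that $I=p\,x_4$. We have $x_4(1)=K^{-\tau-6}+\beta Q(0)$ and
$$x_4(t+2)=K^{-2}(1-p(t))\,x_4(t)+\beta Q(t+1),\tag{9}$$
$$p(t+1)=\delta p(t)+\epsilon\,\frac{\beta Q(t)}{x_4(t+1)},\qquad Q(t+1)=\delta\,\frac{x_2(t+1)}{x_2(t)}\,Q(t)+\epsilon\,p(t)x_4(t).\tag{10}$$
Define the following reference values.

| | $\bar x(t)$ | $\bar p(t)$ | $\bar Q(t)$ |
|---|---|---|---|
| $t$ even | $GK^{\tau-t}$ | $K^{2(t-\tau)+1/2}$ | $K^{t-\tau-3/2}$ |
| $t$ odd | $K^{-\tau-5-t}$ | $K^{2(t-\tau)+5/2}$ | $K^{t-\tau-1/2}$ |

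**Odd and late rounds.** Lemma 1 with $P=\{4,5\}$ gives $\sum_t\beta Q(t)=O(K^{-\tau})$. By (9), $x_4(t)\le\bar x(t)+e(t)$, where $e(t)\ge0$ and $\sum_te(t)=O(K^{-\tau})$. Since $I\le x_4$, the odd rounds and the rounds after $\tau$ carry total signal $O(1/K)$.

**Early rounds.** Let $t_0$ be the largest even integer below $\tau$. We claim that, for some constant $C$ and all $t\le t_0$,
$$\left|\frac{x_4(t)}{\bar x(t)}-1\right|\le\frac{3t}{K},\qquad C^{-t}\le\frac{p(t)}{\bar p(t)},\ \frac{Q(t)}{\bar Q(t)}\le C^t.\tag{11}$$
This holds at time $0$. Assume it up to time $t<t_0$, and note that $C^\tau=K^{o(1)}$ as $\tau\to\infty$. The table gives
$$\begin{aligned}t\text{ even:}\quad&\bar p(t)\le\bar p(t+1)=\beta\bar Q(t)/\bar x(t+1),&&\bar Q(t)\le\bar Q(t+1)=\bar p(t)\bar x(t)/G;\\ t\text{ odd:}\quad&\bar p(t)=\bar p(t+1)\ge\beta\bar Q(t)/\bar x(t+1),&&\bar Q(t)=\bar Q(t+1)\ge\bar p(t)\bar x(t).\end{aligned}$$

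Up to time $t_0$ we have $\bar p\le K^{-3/2}$. Hence $p(s)\le1/K$ for $s\le t$, and $\beta Q(t)\le\bar x(t+1)/K$. Equation (9), or the formula for $x_4(1)$, now gives the first part of (11) at time $t+1$.

Up to time $t_0$ we also have $\bar p\,\bar x\le GK^{-1/2}$. So $\sum_{s\le t}I(s)\le K^{-1/4}$, and the signal is clean before $t+1$ with no pulse. By Lemma 2, $x_2(t+1)/x_2(t)\in[c/2,2/c]$.

Both updates in (10) are therefore positive linear combinations of $p(t)$ and $Q(t)$ whose coefficients are known within constant factors. By the displayed relations, they send $\bar p(t),\bar Q(t)$ to within a constant factor of $\bar p(t+1),\bar Q(t+1)$. This factor does not depend on $C$, and taking $C$ to be at least as large completes the induction. In particular, $\sum_{t\le t_0}I(t)\le K^{-1/4}$.

**Round $\tau$.** If $\tau$ is odd, every round has been covered and the total signal is below $1/G$.

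If $\tau$ is even, then $t_0=\tau-2$ and only round $\tau$ remains. In the expression (9) for $x_4(\tau-1)$, the first term is at most $2K^{-2\tau-4}$. The second is $\beta Q(\tau-2)=K^{-2\tau-7/2+o(1)}$, which is larger. So $p(\tau-1)\ge\epsilon/2$ and $p(\tau)\ge\delta\epsilon/2$. By (9) and (11), $x_4(\tau)=(1+o(1))G$. Hence $G/D\le I(\tau)\le 2G\le DG$. ∎

*Proof of Theorem 1.* Multiply the coefficients by $\kappa$ from (8). If $n>5$, add isolated players with self loops. The resulting instance is a definable function of the real parameter $\tau$, since $K^a=\exp(a\tau^2)$.

By Lemma 3 and Proposition 1, the fortune of player $1$ grows for all large even integers $\tau$ and vanishes for all large odd integers $\tau$. The set of $\tau$ for which it grows is thus not a finite union of points and intervals. The same is true of the set of $\tau$ for which the growth rate exceeds $1$. Wilkie's theorem gives both conclusions. ∎

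## 6 Markets with Different Speeds

We now make the pulse depend on the outcome of a computation.

**Definition 2.** A *ratio network* with $k$ variables is a map $F$ on positive vectors of the form
$$F_i(z)=\frac{A_i(z)}{B_i(z)},\qquad A_i(z)=a_{i,0}+\sum_{j=1}^ka_{i,j}z_j,\qquad B_i(z)=b_{i,0}+\sum_{j=1}^kb_{i,j}z_j,$$
where the coefficients are nonnegative and no $A_i$ or $B_i$ is identically zero. The *error* between two positive numbers is the absolute difference of their logarithms. A *$\xi$-run from $z^0$* is a finite or infinite sequence in which $z(0)$ equals $z^0$, and $z(s+1)$ equals $F(z(s))$, up to error $\xi$ in each coordinate.

**Lemma 4.** *For each language $\mathcal L\in\mathrm{PSPACE}$ there are positive integers $k,d,\alpha$ with the following property. For any fixed positive integers $G,N_0$, a polynomial-time algorithm maps each word to an integer $N\ge N_0$, a rational ratio network with $k$ variables, and a rational vector $z^0$. With $R=N^\alpha$, these satisfy:*

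- *(a) The nonzero coefficients lie in $[1/R,R]$, and every $(1/R)$-run from $z^0$ stays in $[1/R,R]^k$.*
- *(b) There is a set $S\subseteq\{0,\dots,N^2\}$ of size at most $d$, nonempty exactly when the word is in $\mathcal L$, such that every such run has $z_1(s)\in[G/2,2G]$ for $s\in S$ and $z_1(s)\le2N^{-3}$ for $s\notin S$.*

The proof does not involve markets and is in the appendix. In this section, implicit constants depend only on $\mathcal L$.

**The market.** Given such a network, put
$$\lambda=1-N^{-2},\qquad\eta=R^{-20},\qquad\beta=\eta^{12}.$$
Take the recorder with $\epsilon=1/2$ and add a set $P$ of $3k+2$ players. These are two *clock* players $\mathsf c,\mathsf c'$ and, for each variable $i$, a *store* $\mathsf s_i$, a *relay* $\mathsf r_i$ and a *gate* $\mathsf g_i$. The sender is $\mathsf s_1$. Gates have speed $1-\eta$. The other players of $P$ have speed $\eta^4$ and are called *slow*.

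An arc $j\to i$ refers to the coefficient $v_{i,j}$. The arcs $\mathsf c\to\mathsf c'$, $\mathsf c'\to\mathsf c$ and $\mathsf g_i\to\mathsf s_i$ have coefficient $\lambda$. The arc $\mathsf s_1\to2$ has coefficient $1$. The following arcs are specified by their *gain* $v_{i,j}\,y_{j,i}(0)/\lambda$, and are omitted when it is zero.

| Arc | Gain | Arc | Gain |
|---|---|---|---|
| $\mathsf s_j\to\mathsf s_i$ | $\eta\,a_{i,j}$ | $\mathsf s_j\to\mathsf r_i$ | $\eta\,b_{i,j}$ |
| $\mathsf c\to\mathsf s_i$ | $\eta^5a_{i,0}$ | $\mathsf c\to\mathsf r_i$ | $\eta^5b_{i,0}$ |
| $\mathsf s_i\to\mathsf g_i$ | $\eta^2$ | $\mathsf r_i\to\mathsf g_i$ | $\eta$ |
| $\mathsf c\to\mathsf g_i$ | $\eta^2$ | | |

Whenever an arc is present and its reverse is not, we add the reverse with coefficient $\beta$. The initial fractions are as follows.

- Player $\mathsf c$ gives $\eta^2$ to each neighbor other than $\mathsf c'$, and the rest to $\mathsf c'$.
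- Every other slow player splits equally among its neighbors.
- Gate $\mathsf g_i$ gives $\eta z^0_i$ to $\mathsf s_i$ and splits the rest equally between $\mathsf c$ and $\mathsf r_i$.
- Player $2$ gives $1/3$ to the sender.

The initial fortunes are $\eta^{-4}$ for $\mathsf c$, $z_i^0$ for $\mathsf s_i$, and $\eta^2$ for the other players of $P$. For large $N$, Lemma 1 applies to $P$ with $W\le2\eta^{-4}$.

A gate works in two beats. It first receives a numerator from its store and a denominator from its relay, and its fraction records their ratio. It then receives a very large delivery from the clock, and damping passes a multiple of the recorded ratio to the store.

Let $H$ be the least even integer with $\lambda^H\le\eta^5$. For large $N$, we have $\lambda^H\ge\eta^5/2$ and $H\le2+5N^2\ln(1/\eta)\le1/\eta$. Write $X_i(t)=x_i(t)/\lambda^t$, and for even $t$ let $Z(t)=(X_{\mathsf s_i}(t))_{i\le k}$.

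**Lemma 5.** *For large $N$, the sequences $Z(0),Z(4),Z(8),\dots$ and $Z(2),Z(6),Z(10),\dots$, taken up to time $H$, are $(1/R)$-runs from $z^0$. At odd times $t<H$, we have $X_{\mathsf s_1}(t)=O(R^2\eta)$.*

*Proof.* We begin with three estimates valid up to time $H$.

1. A slow player's fractions move by at most $\eta^4H\le\eta^3$, and the positive ones start at $\eta^2$ or more. So each arc in the table keeps its gain up to a factor $1+O(\eta)$.
2. In one round, the arcs with coefficient $\beta$ add at most $\beta W/\lambda^H\le4\eta^3$ to any $X_i$.
3. Consequently $X_{\mathsf c}(t+2)=(1-O(\eta^2))X_{\mathsf c}(t)+O(\eta^3)$. Since $H\le1/\eta$, we get $X_{\mathsf c}(t)=(1+O(\eta))\eta^{-4}$ for even $t$ and $X_{\mathsf c}(t)=O(\eta^2)$ for odd $t$.

For even $t$, put $\zeta_i(t)=y_{\mathsf g_i,\mathsf s_i}(t)/\eta$. Along with the claim about runs, we prove by induction on even $t\le H$ that
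$$Z(t),\ \zeta(t)\in[1/R,R]^k,\qquad X_{\mathsf r_i}(t),\ X_{\mathsf g_i}(t)\le\eta^{3/2}.\tag{12}$$
This holds at time $0$, where $Z(0)=\zeta(0)=z^0$. Assume it at an even time $t<H$. Abbreviate $A_i=A_i(Z(t))$ and $B_i=B_i(Z(t))$, both of which lie in $[R^{-2},(k+1)R^2]$. Write $\simeq$ for equality up to a factor $1+O(R^{-2})$.

**Round $t$.** A gate adds at most $\eta^{3/2}$ to its store. A store and a relay together add $O(R\eta^2)$ to their gate. Therefore
$$\begin{aligned}X_{\mathsf s_i}(t+1)&=(1+O(\eta))\,\eta A_i+O(\eta^{3/2})\simeq\eta A_i,\\ X_{\mathsf r_i}(t+1)&=(1+O(\eta))\,\eta B_i+O(\eta^3)\simeq\eta B_i,\\ X_{\mathsf g_i}(t+1)&=(1+O(\eta))\,\eta^{-2}+O(R\eta^2)\simeq\eta^{-2},\\ y_{\mathsf g_i,\mathsf s_i}(t+1)&=\eta\cdot\eta\,\zeta_i(t)+O(R\eta^4)\simeq\eta^2\zeta_i(t).\end{aligned}$$
The first line proves the claim about odd times.

**Round $t+1$.** Gate $\mathsf g_i$ adds $y_{\mathsf g_i,\mathsf s_i}(t+1)X_{\mathsf g_i}(t+1)\simeq\zeta_i(t)$ to its store. All other terms entering a store or a relay total $O(R^3\eta^2)$. Hence
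$$Z_i(t+2)\simeq\zeta_i(t),\qquad X_{\mathsf r_i}(t+2)\le\eta^{3/2}.\tag{13}$$
The gate receives $\simeq\eta^3A_i$ from its store, $\simeq\eta^2B_i$ from its relay, and $O(\eta^4)$ from the clock. So $X_{\mathsf g_i}(t+2)\simeq\eta^2B_i$, and this fortune is below $\eta^{3/2}$. Its new fraction is
$$y_{\mathsf g_i,\mathsf s_i}(t+2)=O(R\eta^3)+\big(1+O(R^{-2})\big)\,\eta A_i/B_i,$$
that is,
$$\zeta_i(t+2)\simeq F_i(Z(t)).\tag{14}$$

The constants in (13) and (14) do not depend on $t$, since we used only (12) and the three initial estimates. Thus $Z(2)\simeq z^0$, and $Z(t+2)\simeq F(Z(t-2))$ for $t\ge2$. For large $N$ all these errors are below $1/R$. So $Z(t+2)$ is the next term of one run, and $\zeta(t+2)$ is a permitted next term of the other. By Lemma 4(a), both lie in $[1/R,R]^k$, which completes the induction. ∎

*Proof of Theorem 2.* Take a PSPACE-complete language $\mathcal L$, with $k,d,\alpha$ from Lemma 4. Put $D=\max\{2d,\ 4e^5(2k+3)\}$. Fix an integer $G$ large enough for Section 4 with $\epsilon=1/2$, and then a large $N_0$. Given a word, build the market above. We show that its signal is clean with
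$$E=\{4s,\ 4s+2: s\in S\}.$$

The sender has at most $2k+3$ neighbors. So for $t\le H$,
$$\frac{\lambda^tX_{\mathsf s_1}(t)}{2(2k+3)}\le I(t)\le\lambda^tX_{\mathsf s_1}(t).$$
If $t\in E$, then $t\le4N^2+2$, so $\lambda^t\ge e^{-5}$ and $t<H$. Lemmas 4 and 5 give $G/D\le I(t)\le2G$.

Every other round $t<H$ has $I(t)=O(N^{-3})\lambda^t$, and these terms sum to $O(1/N)$. For the remaining rounds, Lemma 1 gives
$$\sum_{t\ge H}I(t)\le(\eta^5+2\eta^{12})\cdot2\eta^{-4}\cdot N^2=O(1/N).$$
The signal is therefore clean when $N_0$ is large, and $E\neq\emptyset$ exactly when the word belongs to $\mathcal L$.

Now multiply all coefficients by $\kappa$ from (8). By Proposition 1, $x_1(t)\in\Omega((1+\gamma)^t)$ if the word is in $\mathcal L$, and $x_1(t)\in O((1-\gamma)^t)$ otherwise. The instance is non-degenerate, has $n=3k+5$ players, and has rational data computable in polynomial time. ∎

## 7 Discussion

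**Partnerships and growth.** The lower bound of [2] gives a local certificate that a player does well: a productive self loop or partnership. Our theorems concern players without such a certificate. Their fate can depend on one delivery to a neighbor, made after an arbitrarily long delay.

**Open questions.** Theorem 2 uses unequal and extreme speeds. Is prediction still hard when all speeds equal $1/2$?

We prove no upper bound on the complexity of prediction. Our simulation lasts for a finite time, and we do not know whether growth is decidable.

Both theorems concern an individual fortune. It would be interesting to know whether the growth of the total fortune is equally hard to predict.

## References

[1] G. P. Andrade, R. Frongillo and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871.

[2] S. Brânzei. Tit-for-tat dynamics and market volatility. arXiv:1911.03629, revised version including damped updates.

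[3] S. Brânzei, N. R. Devanur and Y. Rabani. Proportional dynamics in exchange economies. arXiv:1907.05037.

[4] S. Brânzei, R. Mehta and N. Nisan. Universal growth in production economies. *NeurIPS*, 2018.

[5] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*, 2019.

[6] P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory* 2, 1968.

[7] D. Hirota. When basin probabilities become noncomputable in replicator dynamics. arXiv:2612.02944.

[8] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[9] C. H. Papadimitriou and N. K. Vishnoi. On the computational complexity of limit cycles in dynamical systems. arXiv:1511.07605.

[10] J. von Neumann. A model of general economic equilibrium. *Review of Economic Studies* 13, 1945–46.

[11] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS* 9, 1996.

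[12] F. Wu and L. Zhang. Proportional response dynamics leads to market equilibrium. *STOC*, 2007.

## Appendix A. Ratio Networks

A counter machine has finitely many states and finitely many nonnegative integer counters. It can increment a counter, decrement a positive counter, test a counter for zero, accept or reject. We use the standard simulation that stores the two halves of a Turing tape as integers [6, 8], in the following form.

*For each $\mathcal L\in\mathrm{PSPACE}$ there are a counter machine and a polynomial $\pi$ with this property. Started with the binary number $1w$ in its first counter and zero in the others, the machine decides whether $w\in\mathcal L$. Its running time and its counters are at most $2^{\pi(|w|)}$.*

*Proof of Lemma 4.* Let $N=2^L$, where $L$ is $\pi(|w|)$ plus a constant. We choose the constant so that $N\ge\max\{G,N_0\}$ and $N$ is large in terms of the machine. Put $\theta=N^{4/N}$.

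**Step 1: a program that tolerates errors.** The program has an output register $o$, a state register $\sigma$, work registers $\phi,\psi$, and a register $\chi_j$ for each counter. A counter value $m$ is stored as $\theta^m$.

The states are those of the machine, one loop state for each zero test, and a final state. Number them $0,\dots,h$, and store state $q$ as $\sigma=N^{2q}$. The program finds its state by comparing $\sigma$ with the numbers $N^{2q-1}$.

Initially $o=N^{-3}$ and $\phi=\psi=1$, and the other registers encode the machine's starting configuration. Each step overwrites $\sigma$ with the code of the next state. Unless stated otherwise, it also copies each $\chi_j$ and sets $o=N^{-3}$ and $\phi=\psi=1$.

- An increment or decrement multiplies or divides $\chi_j$ by $\theta$.
- A zero test sets $\phi=\chi_j$ and $\psi=\theta$, and enters its loop state.
- In a loop state with $\psi\le N^3$, the program replaces $\psi$ by $\psi^2$ and $\phi$ by $f(\phi)=\phi^2/(1+N^{-20}\phi^2)$.
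- In a loop state with $\psi>N^3$, it leaves the loop, declaring the counter positive exactly when $\phi>N^2$.
- A halting state leads to the final state, and an accepting one also sets $o=G$.
- The final state sets every $\chi_j=1$ and leads to itself.

Allow error $N^{-5}$ in every register, initially and at every step. We show by induction over the instructions that the program follows the machine, spending $L+2$ steps on each zero test. It then reaches the final state within $N(L+2)+1<N^2$ steps. During that time each $\chi_j$ accumulates error at most $N^{-3}$.

Consider a zero test after $i\le L$ iterations of its loop. We have $|\ln\psi-2^i\ln\theta|\le2^{i+1}N^{-5}$, and $2^L\ln\theta=4\ln N$. So $\psi\le2N^2$ for $i<L$, while $\psi\in[N^4/2,2N^4]$ for $i=L$. The loop therefore makes exactly $L$ iterations.

The function $f$ is increasing and bounded by $N^{20}$. For $\phi\le N^4$ it satisfies $|\ln f(\phi)-2\ln\phi|\le N^{-12}$. Define $e_0=2N^{-3}$ and $e_{i+1}=2e_i+2N^{-5}$, so that $e_i\le4N^{-2}$ for $i\le L$. After $i$ iterations:

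- if the counter is zero, then $|\ln\phi|\le e_i$;
- if it is positive, then $\ln\phi\ge2^i\ln\theta-e_i$, by the monotonicity of $f$.

At the exit, $\phi\le2$ in the first case and $\phi\ge N^4/2$ in the second. The test is answered correctly.

In the final state all registers are overwritten by constants, so errors no longer accumulate. At all times,
$$\chi_j,\psi\in[\tfrac12,2N^4],\qquad\phi\in[\tfrac12,2N^{20}],\qquad\sigma\in[\tfrac12,2N^{2h}],\qquad o\in[\tfrac12N^{-3},2N].$$
Also, in every comparison the program makes, one side exceeds the other by a factor of at least $N/2$.

**Step 2: removing the branches.** The new value of each register is a fixed nested conditional. Its leaves are constants and the expressions $\chi_j$, $\theta\chi_j$, $\chi_j/\theta$, $\psi^2$ and $f(\phi)$. On the ranges above, all leaves lie in $[N^{-\ell},N^\ell]$ for an integer $\ell$ depending only on the machine.

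Put $\nu=2\ell+6$, and replace each "if $X>Y$ then $U$ else $V$" by
$$\frac{X^\nu U+Y^\nu V}{X^\nu+Y^\nu}.$$
This is a weighted average, so it lies in $[N^{-\ell},N^\ell]$ even on branches that are not taken. On the branch taken, the wrong alternative has weight at most $(2/N)^\nu$ and causes error $O(N^{-6})$.

Round $\theta$ and the initial value of $\chi_1$ to rationals with $O(L)$ bits and error at most $N^{-6}$. This takes time polynomial in $L$. One step of the program is now computed, with error $O(N^{-6})$, by a circuit using $+,\times,/$ and positive rational constants. The shape of this circuit depends only on the machine, and not on the word, $G$ or $N$.

**Step 3: forming the network.** Replace each product $UV$ by $U/(1/V)$. Insert copies so that the circuit has layers $0,\dots,d$, with the old registers in layer $0$ and the new ones in layer $d$. Each node outside layer $0$ is then a constant, or a copy, sum or quotient of nodes in the previous layer.

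Identify layer $d$ with layer $0$, and take the nodes as variables, with $z_1=o$. This is a ratio network whose number $k$ of variables depends only on the machine. Define $z^0$ by evaluating layers $0,\dots,d-1$ exactly on the rounded initial registers. All these numbers have $O(L)$ bits.

Consider a $\xi$-run from $z^0$ with $\xi\le N^{-6}$. For $s\ge d$, layer $0$ at step $s$ results from one pass through the circuit, applied to layer $0$ at step $s-d$. For $0<s<d$, it results from one pass applied to the initial registers.

Each operation at most doubles the error of its inputs, so a pass adds error at most $2^{d+1}\xi$. Together with the error of Step 2, this is below $N^{-5}$ for large $N$. By induction, each residue class of steps modulo $d$ is an execution covered by Step 1. At step $s$, layer $0$ holds the registers after $\lceil s/d\rceil$ program steps.

The circuit has fixed size, and its inputs and constants are bounded above and below by fixed powers of $N$. Hence all coefficients and all node values lie in $[N^{-\alpha},N^\alpha]$ for some integer $\alpha\ge6$ depending only on the machine. This proves (a).

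If the machine rejects, then $o\le2N^{-3}$ throughout, and we take $S=\emptyset$. If it accepts, exactly one program step $j^*\le N(L+2)+1$ sets $o=G$, and we take $S=\{s:\lceil s/d\rceil=j^*\}$. This set has $d$ elements, all at most $dj^*\le N^2$ for large $N$. This proves (b). ∎
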